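\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\argmin}{\operatornamewithlimits{\arg\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Nearest Neighbour Estimates of Sparse Gradients:\\ An Elementary Proof of the Nonasymptotic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradients of regression functions are used to select variables, to reduce dimension and to optimize without derivatives. Ausset, Cl\'emen\c{c}on and Portier estimate them by a Lasso-penalized affine fit to the $k$ nearest neighbours of a point, and bound the error by means of Vapnik--Chervonenkis theory and Talagrand's inequality. We give a short, self-contained proof of their bound, in which the only probabilistic tools are Markov's inequality and the union bound. The idea is to leave the local design uncentred. Its quadratic form is then a sum of nonnegative terms, and can be bounded below as if the data were uniform on a fixed cube. The proof gives a slightly smaller leading constant and needs no smoothness of the design density.
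\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $\R^D\times\R$ with $Y$ square integrable, and let $m(z)=\E[Y\mid X=z]$ be its regression function. From $n$ independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of the pair, one wishes to estimate the gradient $\beta(x)=\nabla m(x)$ at a given point $x$. The classical method takes the slope of an affine fit to the observations near $x$, see \textit{e.g.} \citet{FG}. \citet{ACP} localize the fit with the $k$ nearest neighbours ($k$-NN) of $x$ and add an $\ell_1$ penalty. Their main theorem is a nonasymptotic bound on the error, proportional to the square root of the number of nonzero partial derivatives. We refer throughout to the June 2020 preprint of that paper. A logistic version of the estimator has since been studied asymptotically by \citet{APS}, but we know of no other approach to the nonasymptotic bound.

The hard part of the theorem is a lower bound on the empirical covariance matrix of the neighbours. \citet{ACP} write this matrix as a second moment matrix minus the outer product of the mean. They treat the first term entry by entry with Bernstein's inequality. The second involves a signed sum over a ball of random radius. To control it they use covering numbers of a VC class, the moment bounds of \citet{GG}, the inequality of \citet{Tal} and a Lipschitz condition on the density of $X$.

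Here this subtraction is never made. A centred linear function is a particular affine function, so it is enough to bound below the sum of squares of \emph{every} affine function over the neighbours. All the terms are now nonnegative. We may therefore discard the neighbours outside a fixed small cube and replace the density by its minimum. What remains is a fourth moment computation for independent uniform variables, and a union bound over a grid. The mean of the neighbours is never estimated. Since the lower bound holds in all directions, the Lasso error follows directly from the optimality condition, without a restricted eigenvalue argument.

The individual tools are known. Deterministic inner and outer balls and the conditional treatment of the noise already appear in \citet{ACP}. Our lower tail bound for nonnegative sums follows \citet{Mau}. That Gram matrices can be bounded below by one-sided arguments under weak moment conditions is the theme of \citet{Oli} and \citet{KM}. Discretization is standard \citep[Chapter 4]{Ver}, and so is the Lasso computation \citep{BRT}. Our contribution is the reduction that makes these elementary steps sufficient. Each of them is proved below.

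Section \ref{sec:background} describes the estimator and the hypotheses. Section \ref{sec:main} states the theorem and compares it with the original, whose printed form needs two corrections. Section \ref{sec:conclusion} concludes, and the proofs are gathered in section \ref{sec:proofs}. The whole proof of the main theorem is in sections \ref{sec:aux}--\ref{sec:proofmain}.

\section{Background - The Estimator and the Hypotheses}\label{sec:background}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell_\infty$, $\ell_1$ and $\ell_2$ norms, and $\ind_A$ for the indicator function of a set $A$. The closed ball $\mathcal B(x,\tau)=\{z:\|z-x\|\le\tau\}$ is a cube of volume $(2\tau)^D$.

\medskip
\noindent{\bf The $k$-NN local linear Lasso.} Fix $x\in\R^D$ and $1\le k\le n$. Let $\hat\tau_k(x)$ be the least $\tau\geq0$ such that $\mathcal B(x,\tau)$ contains at least $k$ of the $X_i$, and let $I=\{i:X_i\in\mathcal B(x,\hat\tau_k(x))\}$. For $\lambda>0$, the estimator is any solution
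\begin{equation}\label{eq:lasso}
(\tilde m_k(x),\tilde\beta_k(x))\in\argmin_{(a,b)\in\R\times\R^D}\ \frac1{2k}\sum_{i\in I}\big(Y_i-a-b^\intercal(X_i-x)\big)^2+\lambda\|b\|_1 .
\end{equation}
The factor $1/(2k)$ is missing from the criterion displayed by \citet{ACP}. It is the normalization of the Lasso bound that their proof applies \citep[Chapter 11]{HTW}, and their value of $\lambda$ is on this scale. Without it their statement is false, see section \ref{sec:examples}.

\medskip
\noindent{\bf Technical assumptions.} We use the first three of their four assumptions. The first one compares the law of $X$ near $x$ with Lebesgue measure.

\begin{assumption}\label{a:density}
For some $\tau_0>0$, the law of $X$ has a density $f_X$ on $\mathcal B(x,\tau_0)$, whose infimum $b_f$ and supremum $U_f$ on this ball satisfy $0<b_f\le U_f\le2b_f$.
\end{assumption}

The second one controls the noise. (The minus sign in the exponent of the original is a misprint.)

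\begin{assumption}\label{a:noise}
The residual $\varepsilon=Y-m(X)$ is independent of $X$ and sub-Gaussian with parameter $\sigma^2>0$, that is, $\E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

The third one controls the bias.

\begin{assumption}\label{a:smooth}
The function $m$ is differentiable on $\mathcal B(x,\tau_0)$ and, for some $L_2>0$ and all $z$ in this ball,
\[
|m(z)-m(x)-\beta(x)^\intercal(z-x)|\le L_2\|z-x\|^2 .
\]
\end{assumption}

Their fourth assumption, that $f_X$ is $L$-Lipschitz at $x$, is not needed.

\section{Main Result - The Error Bound for the Gradient Estimator}\label{sec:main}

The bound involves a deterministic radius and the size of the local active set:
\[
\overline\tau_k=\left(\frac{2k}{nb_f2^D}\right)^{1/D},\qquad
\mathcal S_x=\{1\le j\le D:\beta_j(x)\ne0\},\qquad s=\#\mathcal S_x .
\]

\begin{theorem}\label{th:main}
Let assumptions \ref{a:density}, \ref{a:noise} and \ref{a:smooth} hold. Let $\delta\in(0,1)$ and $1\le k\le n$ satisfy $\overline\tau_k\le\tau_0$ and
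\begin{equation}\label{eq:k}
k\ge C\big(D\log(2D)+\log(1/\delta)\big),
\end{equation}
where $C$ is a universal constant; $C=10800$ will do. Take
$\lambda=\overline\tau_k\big(\sqrt{2\sigma^2\log(8D/\delta)/k}+L_2\overline\tau_k^2\big)$.
Then, with probability larger than $1-\delta$, every solution of \eqref{eq:lasso} satisfies
\begin{equation}\label{eq:bound}
\|\tilde\beta_k(x)-\beta(x)\|_2\le512\sqrt s\left(\overline\tau_k^{-1}\sqrt{\frac{2\sigma^2\log(8D/\delta)}k}+L_2\overline\tau_k\right).
\end{equation}
\end{theorem}

Theorem 1 of \citet{ACP} has the same $\lambda$. It asserts \eqref{eq:bound} with $24^2=576$ in place of $512$ and $\log(16D/\delta)$ in place of $\log(8D/\delta)$, under all four assumptions and the conditions
\begin{equation}\label{eq:original}
C_1\big(D\log(2n)+s\log(2Dn/\delta)\big)\le k\le C_2n,\qquad
\overline\tau_k^2\le\frac{b_f^2}{C_3sL^2}\wedge\tau_0^2,
\end{equation}
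for some universal constants $C_1,C_2,C_3$. Take $C_1=C$ and $s\ge1$. Then \eqref{eq:original} forces $D\le k\le n$, and so implies \eqref{eq:k}. Their theorem therefore follows from Theorem \ref{th:main}, and the conditions involving $C_2$ and $C_3$ can be dropped.

Condition \eqref{eq:original} divides by $s$, so we read it as presupposing $s\ge1$. For $s=0$ it would place no restriction on $\delta$, and the conclusion would be false (section \ref{sec:examples}). Theorem \ref{th:main} does cover $s=0$, because \eqref{eq:k} keeps the term $\log(1/\delta)$.

We also note that the last step of the original proof needs $k$ to be at least of order $s^2\log(2D/\delta)+sD\log(2nD/\delta)$, which is more than \eqref{eq:original} provides. The proof below covers the whole stated range. For fixed $D$, the choice $k\sim n^{4/(4+D)}$ gives, as in the original, the rate $n^{-1/(4+D)}$ of \citet{Sto}.

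\section{Conclusion}\label{sec:conclusion}

The error bound for the $k$-NN local linear Lasso requires only a lower bound on the local design. When the intercept is kept as a coordinate, this lower bound follows from positivity and a comparison with the uniform law on a cube. Neither empirical process theory nor smoothness of the density plays a role.

\section{Technical Proofs}\label{sec:proofs}

\subsection{Additional Result - Fewer Neighbours than Dimensions}

The following variant is not used in the proof of Theorem \ref{th:main}. It shows that, for $s\geq1$, the term $D\log(2n)$ can also be deleted from \eqref{eq:original}.

\begin{theorem}\label{th:sparse}
For a universal constant $C'$, Theorem \ref{th:main} remains true with \eqref{eq:k} replaced by
$k\ge C'\big((s+1)\log(2D)+\log(1/\delta)\big)$.
\end{theorem}

\subsection{Auxiliary Results}\label{sec:aux}

Write $\tau=\overline\tau_k\le\tau_0$ and $Z_i=(X_i-x)/\tau$. Consider the cubes
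\[
K=[-1,1]^D,\qquad Q=[-\rho,\rho]^D,\qquad\text{where }\rho=5^{-1/D}\ge1/5,
\]
and let $U$ be uniform on $Q$. The volume of $Q$ is one fifth of that of $K$, and $nb_f(2\tau)^D=2k$. So Assumption \ref{a:density} gives, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:mass}
n\Prob(Z_1\in K)\ge2k,\qquad n\Prob(Z_1\in Q)\le\frac{4k}5,\qquad
n\E[(\phi\ind_Q)(Z_1)]\ge\frac{2k}5\,\E\phi(U).
\end{equation}
For bounded measurable $h$ and $t\in\R$, Markov's inequality, independence and $y\le e^{y-1}$ give the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Prob\Big(\sum_{i=1}^nh(Z_i)\ge t\Big)\le e^{-t}\big(\E e^{h(Z_1)}\big)^n\le\exp\big(-t+n\E[e^{h(Z_1)}-1]\big).
\end{equation}
We use it first to locate the neighbours.

\begin{lemma}\label{lem:cubes}
Let $\mathcal E$ be the event that $\#I=k$ and $\{i:Z_i\in Q\}\subset I\subset\{i:Z_i\in K\}$. Then $\Prob(\mathcal E^c)\le2e^{-k/50}$.
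\end{lemma}

\begin{proof}
By \eqref{eq:mass} and \eqref{eq:chernoff} with $h=-\ind_K$ and $t=-k$, the probability that $K$ contains at most $k$ of the $Z_i$ is at most $\exp(k-2k(1-e^{-1}))\le e^{-k/4}$. With $h=\ind_Q/5$ and $t=k/5$, the probability that $Q$ contains at least $k$ of them is at most $\exp(-k/5+(4k/5)(e^{1/5}-1))\le e^{-k/50}$. Outside these two events $\rho\tau<\hat\tau_k(x)\le\tau$, which gives the inclusions. Moreover $\#I=k$ almost surely there, since $Z_1$ has a density on $K$ and so ties in norm within $K$ have probability zero.
\end{proof}

We use it next to bound nonnegative sums from below.

\begin{lemma}\label{lem:lower}
Let $g:Q\to[0,\infty)$ be bounded and measurable, with $\E[g(U)^2]\le3(\E g(U))^2$. With probability at least $1-e^{-k/540}$,
\[
\frac1k\sum_{i:Z_i\in Q}g(Z_i)\ge\frac13\,\E g(U).
\]
\end{lemma}

\begin{proof}
The case $\E g(U)=0$ is trivial, so assume by scaling that $\E g(U)=1$. Take $h=-g\ind_Q/18$ and $t=-k/54$. By \eqref{eq:mass} and the inequality $1-e^{-y}\ge y-y^2/2$ for $y\ge0$,
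\[
n\E[1-e^{h(Z_1)}]\ge\frac{2k}5\,\E[1-e^{-g(U)/18}]\ge\frac{2k}5\Big(\frac1{18}-\frac3{2\cdot18^2}\Big)=\frac{11k}{540}.
\]
So \eqref{eq:chernoff} bounds the probability of failure by $\exp(k/54-11k/540)=e^{-k/540}$.
\end{proof}

\subsection{Intermediary Result}\label{sec:inter}

For $v=(v_0,\ldots,v_D)\in\R^{D+1}$, define
\[
\ell_v(z)=v_0+\sum_{j=1}^Dv_jz_j,\qquad q(v)=\frac1k\sum_{i\in I}\ell_v(Z_i)^2 .
\]

\begin{proposition}\label{prop:design}
Under \eqref{eq:k}, with probability at least $1-\delta/2$, the event $\mathcal E$ holds and $q(v)\ge\|v\|_2^2/256$ for all $v\in\R^{D+1}$.
\end{proposition}

\begin{proof}
Fix $v$ and put $T=\sum_{j\ge1}v_jU_j$. The $U_j$ are independent and symmetric, with $\E U_j^2=\rho^2/3\ge1/75$ and $\E U_j^4=\rho^4/5\le3(\E U_j^2)^2$. Expanding the powers gives $\E T^4\le3(\E T^2)^2$, and then
\begin{align*}
\E[\ell_v(U)^2]&=v_0^2+\E T^2\ge\|v\|_2^2/75,\\
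\E[\ell_v(U)^4]&=v_0^4+6v_0^2\,\E T^2+\E T^4\le3\big(\E[\ell_v(U)^2]\big)^2 .
\end{align*}
Thus Lemma \ref{lem:lower} applies to $g=\ell_v^2$. On $\mathcal E$ every sample point in $Q$ is a neighbour, so
\begin{equation}\label{eq:onedirection}
\Prob\big(\mathcal E\cap\{q(v)<\|v\|_2^2/225\}\big)\le e^{-k/540}.
\end{equation}

Let $G$ be the set of points of $[-1,1]^{D+1}$ whose coordinates are multiples of $1/(256D)$, so that $\#G\le(513D)^{2D}$. By Lemma \ref{lem:cubes}, \eqref{eq:onedirection} and \eqref{eq:k}, outside an event of probability at most
\[
(2+\#G)\,e^{-k/540}\le\tfrac12(2D)^{20D}e^{-k/540}\le\delta/2,
\]
the event $\mathcal E$ holds and $\sqrt{q(w)}\ge\|w\|_2/15$ for all $w\in G$. On $\mathcal E$ the neighbours lie in $K$, so the seminorm $\sqrt q$ is at most $\|\cdot\|_1$. Given $v$ with $\|v\|_2=1$, round each coordinate to obtain $w\in G$ with $\|v-w\|_2\le\|v-w\|_1\le(D+1)/(512D)\le1/256$. Then
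\[
\sqrt{q(v)}\ge\sqrt{q(w)}-\|v-w\|_1\ge\frac1{15}\cdot\frac{255}{256}-\frac1{256}=\frac1{16}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

Write $Y_i=m(x)+\tau\beta(x)^\intercal Z_i+r_i+\varepsilon_i$, where $\varepsilon_i=Y_i-m(X_i)$. Condition on values of $X_1,\ldots,X_n$ in the event of Proposition \ref{prop:design}. By Assumption \ref{a:smooth}, $|r_i|\le L_2\tau^2$ for $i\in I$. Set
\[
\bar Z=\frac1k\sum_{i\in I}Z_i,\qquad Z_i^c=Z_i-\bar Z,\qquad
\hat\Sigma=\frac1k\sum_{i\in I}Z_i^c(Z_i^c)^\intercal,\qquad
\eta=\frac\tau k\sum_{i\in I}Z_i^c(\varepsilon_i+r_i).
\]

\paragraph{Noise and bias.} Let $\theta_j=\hat\Sigma_{jj}^{1/2}$, so that $\theta_j^2\le k^{-1}\sum_{i\in I}Z_{ij}^2\le1$. By Cauchy--Schwarz, $|k^{-1}\sum_{i\in I}Z_{ij}^cr_i|\le\theta_jL_2\tau^2$. By Assumption \ref{a:noise}, the variable $k^{-1}\sum_{i\in I}Z_{ij}^c\varepsilon_i$ is conditionally sub-Gaussian with parameter $\sigma^2\theta_j^2/k$. By the exponential Markov inequality, its absolute value exceeds $\theta_j\sqrt{2\sigma^2\log(8D/\delta)/k}$ with probability at most $\delta/(4D)$. Hence, with conditional probability at least $1-\delta/4$,
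\begin{equation}\label{eq:score}
|\eta_j|\le\theta_j\lambda\le\lambda\qquad\text{for }j=1,\ldots,D.
\end{equation}

\paragraph{Optimality.} Let $\nu=\tilde\beta_k(x)-\beta(x)$. Minimizing \eqref{eq:lasso} over $a$ centres the data, and the first order condition in $b$ then reads
\[
\tau^2\hat\Sigma\nu=\eta-\lambda\zeta,
\]
where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\tilde\beta_k(x)$. We have $|\zeta_j|\le1$ for all $j$. For $j\notin\mathcal S_x$, $\nu_j$ is the $j$-th coordinate of $\tilde\beta_k(x)$, so $\zeta_j\nu_j=|\nu_j|$. Therefore
\[
-\nu^\intercal\zeta\le2\sum_{j\in\mathcal S_x}|\nu_j|-\|\nu\|_1\le2\sqrt s\,\|\nu\|_2-\|\nu\|_1 .
\]
Now $\nu^\intercal\hat\Sigma\nu=q(v)$ for $v=(-\nu^\intercal\bar Z,\nu)$. Multiplying the first order condition by $\nu^\intercal$ gives
\begin{equation}\label{eq:basic}
\tau^2q(v)+(\lambda-\|\eta\|)\,\|\nu\|_1\le2\lambda\sqrt s\,\|\nu\|_2 .
\end{equation}
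The second term is nonnegative by \eqref{eq:score}, and $q(v)\ge\|\nu\|_2^2/256$ by Proposition \ref{prop:design}. Hence $\|\nu\|_2\le512\sqrt s\,\lambda/\tau^2$, which is \eqref{eq:bound}. The total probability of failure is at most $\delta/2+\delta/4<\delta$. \qed

\subsection{Proof of Theorem \ref{th:sparse}}

We replace the grid by Maurey's empirical method, used as in the transfer principle of \citet[Lemma 5.1]{Oli}. Let $N=3\cdot10^6s+2$, let $e_0,\ldots,e_D$ be the canonical basis of $\R^{D+1}$, and let $G'$ be the set of sums of $N$ vectors of the form $\pm e_j$. Apply \eqref{eq:onedirection} to each $w\in G'$. Apply Lemma \ref{lem:lower} to each function $g(z)=1-z_j^2$, which is allowed because $0\le g\le1$ on $K$ and $\E g(U)\ge2/3$. We find that $\mathcal E$ holds and
\[
q(w)\ge\frac{\|w\|_2^2}{225}\quad\text{for all }w\in G',\qquad
\frac1k\sum_{i\in I}(1-Z_{ij}^2)\ge\frac29\quad\text{for all }j,
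\]
outside an event of probability at most $(2+D+(2D+2)^N)e^{-k/540}$. This is at most $\delta/2$ when $C'$ is large enough. Fix a design with these properties.

Let $A$ be the symmetric matrix of the quadratic form $q(u)-\|u\|_2^2/225$. Its diagonal entries are at most $1$. Given $u$ with $\|u\|_1=1$, let $W$ be the sum of $N$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$. Each summand has mean $u$, and $W\in G'$, so
\[
0\le\E[W^\intercal AW]\le N(N-1)\,u^\intercal Au+N.
\]
By homogeneity,
\begin{equation}\label{eq:transfer}
q(u)\ge\frac{\|u\|_2^2}{225}-\frac{\|u\|_1^2}{N-1}\qquad\text{for all }u\in\R^{D+1}.
\end{equation}

The only property of the design used to derive \eqref{eq:score} and \eqref{eq:basic} was $\mathcal E$, so both hold with conditional probability at least $1-\delta/4$. Here $\theta_j^2\le7/9$, whence $\|\eta\|\le8\lambda/9$. Then \eqref{eq:basic} gives $\|\nu\|_1\le18\sqrt s\,\|\nu\|_2$. As $\|\bar Z\|\le1$, it follows that $\|v\|_1\le36\sqrt s\,\|\nu\|_2$, and \eqref{eq:transfer} yields
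\[
q(v)\ge\Big(\frac1{225}-\frac{36^2}{3\cdot10^6}\Big)\|\nu\|_2^2\ge\frac{\|\nu\|_2^2}{256}.
\]
We conclude from \eqref{eq:basic} as before. \qed

\subsection{The Two Corrections are Necessary}\label{sec:examples}

In both examples $X$ is uniform on $[-1,1]^D$, $x=0$, and the positive constants $C_1,C_2,C_3$ in \eqref{eq:original} are arbitrary.

\paragraph{The factor $1/(2k)$.} Take $m(z)=z_1$, standard Gaussian noise, $\tau_0=1$, $\delta=1/2$ and $L=L_2=1/n$. Let $k=\lfloor cn\rfloor$ with $0<c<C_2\wedge(1/2)$, and let $n\to\infty$ with $D$ fixed. Then $s=1$, \eqref{eq:original} eventually holds, $\tau\to(2c)^{1/D}$ and $\lambda\to0$. By the law of large numbers, $\hat\tau_k(x)\to c^{1/D}$ and $\hat\Sigma\to\kappa\,\mathrm{Id}$ in probability, where $\kappa=2^{-2/D}/3<1$.

Without the factor $1/(2k)$, the first order condition is $\tau^2\hat\Sigma\nu=\eta-\lambda\zeta/(2k)$. Given the design, $\sqrt k\,\eta/\tau$ has law $\mathcal N(0,\hat\Sigma)$. So $\tau\sqrt k\,\nu$ converges in law to $\mathcal N(0,\kappa^{-1}\mathrm{Id})$, whose Euclidean norm is of order $\sqrt D$. The asserted bound is $\tau\sqrt k\,\|\nu\|_2\le576\sqrt{2\log(32D)}+o(1)$. For large $D$ its limiting probability is less than $1/2$.

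\paragraph{The case $s=0$.} Take $D=1$, $\tau_0=1/2$, $\varepsilon=0$, $\sigma=L=L_2=1$ and $m(z)=M\max(z-1/2,0)$ with $M>0$. Fix $n$ and $k\ge2$ with $C_1\log(2n)\le k\le(C_2\wedge(1/4))n$, and let $\delta=4^{-n}/2$. Then \eqref{eq:original} holds with $s=0$ and $1/0=\infty$, and the asserted bound says that $\Prob(\tilde\beta_k(x)\ne0)<\delta$.

With probability $4^{-n}$ all the $X_i$ lie in $(1/2,1]$. On this event, $\tilde\beta_k(x)=0$ requires $M\tau^2\hat\Sigma\le\lambda$. Since $\hat\Sigma>0$ almost surely and $\lambda$ does not depend on $M$, we get $\Prob(\tilde\beta_k(x)\ne0)>\delta$ for large $M$.

\end{document}
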